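# The Chord Complexity of Optimization Flows: High-Order Acceleration Without a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of a continuous-time optimization method can be changed at will by rescaling time, so it cannot show that one flow is better than another. We study a geometric cost that does not depend on the clock. Let $\Phi$ be convex with an $\ell$-Lipschitz $p$-th derivative, $p\ge2$. The *chord complexity* of a trajectory is the least number of straight segments that follow it to an $\epsilon$-solution, where each arc may deviate from its segment by the largest value of $(\|\nabla\Phi\|/\ell)^{1/p}$ on that arc. Let $\kappa=\ell R^{p+1}/\epsilon$, where $R$ is the initial distance to the solution set.

We prove that the closed-loop system of Lin and Jordan has chord complexity $O(\kappa^{2/(3p+1)})$, and that no deterministic causal method improves this worst-case bound by more than a logarithmic factor. For open-loop inertial systems with nonnegative Hessian-driven damping and positive gradient gain, whose smooth coefficients do not depend on $R$ or $\epsilon$, the best worst-case complexity is $\Theta(\kappa^{2/(3p)})$. Gradient flow attains it. Nesterov's flow has complexity $\Theta(\kappa^{1/(p+1)})$ under every time scaling. When $R$ is known, open-loop damping can match the closed loop. These results concern the geometry of trajectories; our upper bounds are not bounds on oracle calls.

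## 1 Introduction

Two accelerated rates are prominent in $p$-th order convex optimization. Accelerated tensor methods converge at the rate $O(k^{-(p+1)})$ [20, 21]. Methods built on the large-step condition of Monteiro and Svaiter [17] converge at the rate $O(k^{-(3p+1)/2})$ [7, 12, 14], which is optimal [3].

Lin and Jordan [15] proposed a dynamical explanation of this gap. Consider the inertial system

$$\ddot x+\alpha(t)\dot x+\beta(t)\nabla^2\Phi(x)\dot x+b(t)\nabla\Phi(x)=0. \tag{1.1}$$

The first rate is associated with the flows of Wibisono, Wilson and Jordan [27], which have predetermined coefficients and $\beta=0$. Lin and Jordan generate $(\alpha,\beta,b)$ from a feedback variable $\lambda$ that solves

$$\lambda(t)^p\,\|\nabla\Phi(x(t))\|^{p-1}=\theta, \tag{1.2}$$

and they obtain the rate $O(t^{-(3p+1)/2})$. They attribute the improvement to feedback and Hessian-driven damping, and they ask what geometric role (1.2) plays.

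Rates in $t$ cannot establish such an explanation. The flows of [27] are time changes of Nesterov's flow [25],

$$\ddot x+\tfrac3t\dot x+\nabla\Phi(x)=0,\qquad \dot x(0)=0, \tag{1.3}$$

and another time change gives the same curve the rate $t^{-(3p+1)/2}$, or any faster one. We therefore ask whether the closed-loop trajectory is better *as a curve*, and whether another flow could be better still.

The algebraic equation suggests how to compare curves. With $\theta=1/\ell$, each step of the implicit scheme in [15] follows a straight segment and then makes a correction of length exactly

$$\rho(x)=\big(\|\nabla\Phi(x)\|/\ell\big)^{1/p},$$

where $x$ is the new iterate. We call $\rho$ the *Taylor radius*: a degree-$p$ Taylor model based within this distance of $x$ reproduces $\nabla\Phi(x)$ with relative error at most $1/p!$. We measure a curve by the number of segments needed to follow it at this resolution.

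**Our contribution.** Let $p\ge2$ and $\kappa=\ell R^{p+1}/\epsilon$. We prove the following bounds on chord complexity (Definition 2.1), in the worst case over all dimensions and instances, as $\kappa\to\infty$.

| Dynamics | Upper bound | Lower bound |
|---|---|---|
| Nesterov's flow, any time scaling | $\kappa^{1/(p+1)}$ | $\kappa^{1/(p+1)}$ |
| Gradient flow | $\kappa^{2/(3p)}$ | $\kappa^{2/(3p)}$ |
| Every open-loop system (Definition 2.3) | | $\kappa^{2/(3p)}$ |
| The closed-loop system (2.1) | $\kappa^{2/(3p+1)}$ | $\kappa^{2/(3p+1)}/\log\kappa$ |
| Every deterministic causal method | | $\kappa^{2/(3p+1)}/\log\kappa$ |

1. The exponents $p+1$ and $(3p+1)/2$ of the two families of algorithms are invariants of the corresponding curves.
2. The closed-loop system is optimal up to a logarithm among all deterministic causal methods. Such methods need not be differential equations, and they may observe $\Phi$ along their entire path.
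3. No open-loop system in the sense of Definition 2.3 has this property. Opening the loop lowers the best exponent from $(3p+1)/2$ to exactly $3p/2$. This concerns guarantees that are uniform in $R$: Proposition 3.5 shows that knowledge of $R$ can replace feedback.
4. For $p\ge3$, gradient flow has smaller worst-case complexity than Nesterov's flow. At high order, inertia without Hessian-driven damping makes the curve harder to follow.

**Further related work.** The closest continuous-time results remove the freedom of rescaling by normalizing the vector field. Muehlebach and Jordan [18] prove lower bounds for time-normalized gradient-based dynamics on strongly convex functions. Ushiyama, Sato and Matsuo [26] fix the clock through the stability of explicit discretizations. Both treat first-order methods, as does the minimum-time viewpoint of [16]. Open-loop Hessian-driven damping is studied in [4, 23].

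Counting segments in a tube is an idea from interior-point theory. We take it from the straight-line complexity of the central path [2]; see also the curvature integral of [24].

The hard instance for causal methods follows the resisting-oracle and smoothing approach of [1, 13, 19]. Lower bounds for pointwise high-order oracles appear in [3, 10, 11], and for ball oracles in [8]. They do not apply directly here, because one arc observes a continuum of points and can steer while doing so.

In discrete time, Kovalev and Gasnikov [14] attain the optimal rate with a schedule tuned to $R$ and an adaptive inner loop. Doikov [9] attains $O(k^{-3})$ for $p=2$ with predetermined parameters tuned to $R$.

**Organization.** Section 2 defines the systems and the cost. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists open questions.

**Notation.** We fix an integer $p\ge2$ and $\ell>0$. The class $\mathcal F^p_\ell$ consists of the convex functions on $\mathbb R^d$, for any $d$, that have a minimizer and whose $p$-th derivative is $\ell$-Lipschitz in operator norm. Trajectories start at $0$, $x^\star$ is the nearest minimizer, $R=\|x^\star\|$, and $\Phi^\star=\Phi(x^\star)$. Along a trajectory we write

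$$g=\nabla\Phi(x),\qquad \rho=\rho(x),\qquad \mu=\ell\rho^{p-1},$$

so that $\|g\|=\mu\rho$. Constants $c,C>0$ depend only on $p$ unless stated otherwise.

## 2 The Closed-Loop System and Chord Complexity

### 2.1 First-order system

The first-order form of the system in [15] is

$$\dot v=-\dot a\,g,\qquad \dot x=\frac{\dot a}{a}(v-x)-\lambda g,\qquad a=\frac14\Big(\int_0^t\sqrt\lambda\Big)^2,\qquad \lambda^p\|g\|^{p-1}=\frac1\ell. \tag{2.1}$$

We take $x(0)=v(0)=0$ and $a(0)=0$; the latter is the choice behind the first algorithmic framework of [15]. We have also set $\theta=1/\ell$, and we do not need the restriction $\theta<1$ imposed there.

The algebraic equation says that $\lambda=1/\mu$. In the time $s=\int_0^t\sqrt\lambda$, the system becomes

$$v'=-\frac s2\,g,\qquad x'=\frac2s(v-x)-\beta g, \tag{2.2}$$

with $\beta=\mu^{-1/2}$. Thus the feedback affects the curve only through the damping coefficient.

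We also allow $\beta$ in (2.2) to be a prescribed continuous nonnegative function of $s$. If it is differentiable, eliminating $v$ gives (1.1) with $\alpha=3/s$ and $b=1+\beta'+\beta/s$. The choice $\beta=0$ is (1.3).

Integrating $(s^2x)'=2sv-s^2\beta g$ gives, for $0\le s_-<s$,

$$x(s)=x(s_-)+\Big(1-\frac{s_-^2}{s^2}\Big)\big(v(s_-)-x(s_-)\big)-\int_{s_-}^s\Big(\frac{\sigma^2}{s^2}\beta+\frac{\sigma(s^2-\sigma^2)}{2s^2}\Big)g\,d\sigma. \tag{2.3}$$

With $s_-=0$, this equation defines a solution at the singular initial time.

### 2.2 Chord complexity

For a continuous curve $x$ and an interval $J=[t_-,t_+]$, let $\operatorname{dev}(J)$ be the largest distance from a point of $x(J)$ to the segment $[x(t_-),x(t_+)]$.

**Definition 2.1.** The arc $J$ is *admissible* if $\operatorname{dev}(J)\le\max_J\rho$. Let $T_\epsilon$ be the first time at which $\Phi(x)-\Phi^\star\le\epsilon$. The *chord complexity* $N_\epsilon$ is the least number of admissible arcs into which $[0,T_\epsilon]$ can be divided. It is infinite if accuracy $\epsilon$ is never reached. For a method that assigns a curve to each objective, put

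$$\mathcal N(\kappa)=\sup\{N_\epsilon:\ \Phi\in\mathcal F^p_\ell,\ \epsilon>0,\ \ell R^{p+1}\le\kappa\epsilon\}.$$

These quantities are unchanged by any increasing homeomorphism of time, including one that depends on $\Phi$.

### 2.3 Causal methods and open-loop systems

**Definition 2.2.** A deterministic *causal method* assigns to each $\Phi\in\mathcal F^p_\ell$ a continuous curve $x_\Phi$ starting at $0$, with the following property. If $\Psi\in\mathcal F^p_\ell$ agrees with $\Phi$ on a neighborhood of $x_\Phi([0,t])$, then $x_\Psi$ is defined on $[0,t]$ and equals $x_\Phi$ there.

All the flows in this paper are causal. So is every deterministic $p$-th order algorithm, once its queries and its output are joined by segments. Its chord complexity is at most the number of those segments.

**Definition 2.3.** An *open-loop system* is an equation (1.1) with $\alpha,\beta,b\in C^1(0,\infty)$, $\beta\ge0$ and $b>0$. The coefficients may depend on $p$ and $\ell$, but not on $\Phi$, $d$, $R$ or $\epsilon$. We require a linear start: for a fixed function $X$ with $X(0)=0$ and $\dot X>0$ on $(0,\infty)$, the solution is $x(t)=-X(t)\nabla\Phi(0)$ for as long as $\nabla\Phi$ is constant along this ray.

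Necessarily $\ddot X+\alpha\dot X=b$. If the coefficients are regular at $0$, the linear start holds whenever $\dot x(0)$ is a fixed nonnegative multiple of $-\nabla\Phi(0)$. It also holds for (1.3), with $X=t^2/8$. Gradient flow $\dot x=-g$ is the case $\alpha=\beta=b=1$ with $\dot x(0)=-\nabla\Phi(0)$.

## 3 Lyapunov Function and Upper Bounds

This section uses only that $\Phi$ is convex, twice continuously differentiable, and has a minimizer. We put $\kappa=\ell R^{p+1}/\epsilon$ and assume $\Phi(0)-\Phi^\star>\epsilon$, since otherwise there is nothing to prove.

### 3.1 The closed-loop system

**Theorem 3.1.** *The system (2.1) has a unique solution up to the time at which it reaches accuracy $\epsilon$. This time is finite, and*

$$N_\epsilon\le C\big(1+\kappa^{2/(3p+1)}\big).$$

The proof uses two lemmas, both valid for the feedback law and for prescribed $\beta$. The first relies on the Lyapunov function of [15].

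**Lemma 3.2.** *The system (2.2) has a unique solution up to the first time $S$ at which it reaches accuracy $\epsilon$, and $S^2\le2R^2/\epsilon$. On $[0,S]$ we have $\|x-x^\star\|\le R$ and $\|v-x^\star\|\le R$. Moreover,*

$$\int_0^S s^2\beta\|g\|^2\,ds\le2R^2. \tag{3.1}$$

*Proof.* The kernels in (2.3) are bounded near $s=0$. Both $g$ and $\beta g$ are locally Lipschitz in $x$ on $\{\nabla\Phi\ne0\}$. The contraction principle therefore gives a unique local solution, and for $s>0$ the system is a regular differential equation on this set.

Let $\mathcal E=\frac{s^2}4(\Phi(x)-\Phi^\star)+\frac12\|v-x^\star\|^2$. By convexity,

$$\mathcal E'=\frac s2\big(\Phi(x)-\Phi^\star-\langle g,x-x^\star\rangle\big)-\frac{s^2}4\beta\|g\|^2\le-\frac{s^2}4\beta\|g\|^2.$$

Since $\mathcal E(0)=R^2/2$, we obtain $\|v-x^\star\|\le R$, $\Phi(x)-\Phi^\star\le2R^2/s^2$, and the integral bound.

Next, $(s^2(x-x^\star))'=2s(v-x^\star)-s^2\beta g$ and $\langle g,x-x^\star\rangle\ge0$. Hence $(s^2\|x-x^\star\|)'\le2sR$ almost everywhere, so $\|x-x^\star\|\le R$.

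Until accuracy $\epsilon$ is reached, convexity now gives $\|g\|\ge\epsilon/R$. The state therefore stays in a compact set on which the equation is regular, and the solution continues up to $S$. ∎

**Lemma 3.3.** *For every interval $J\subseteq[0,S]$,*

$$\operatorname{dev}(J)\le2\int_J(\beta+|J|)\,\|g\|\,ds. \tag{3.2}$$

*Every interval $I\subseteq[0,S]$ can be divided into at most*

$$1+8\int_I\beta\mu+\Big(8|I|\int_I\mu\Big)^{1/2} \tag{3.3}$$

*arcs, all of whose subarcs $J$ satisfy $\operatorname{dev}(J)\le\frac12\max_J\rho$.*

*Proof.* Let $J=[s_-,s_+]$ and let $e(s)$ be the integral in (2.3). Its kernel is at most $\beta+(s-\sigma)$, so $\|e(s)\|\le\int_J(\beta+|J|)\|g\|$. The remaining part of (2.3) moves monotonically along a ray, and it is constant if $s_-=0$. Thus, for some $m\in[0,1]$,

$$x(s)-(1-m)x(s_-)-mx(s_+)=m\,e(s_+)-e(s).$$

This proves (3.2).

Divide $I$ from left to right into maximal arcs $J$ satisfying $\int_J\beta\mu\le\frac18$ and $|J|\int_J\mu\le\frac18$. Subarcs inherit both conditions, so (3.2) and $\|g\|=\mu\rho$ give the claimed deviation.

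Each arc except the last has equality in one of the conditions. At most $8\int_I\beta\mu$ arcs have equality in the first. By Cauchy–Schwarz, $\sum_J(|J|\int_J\mu)^{1/2}\le(|I|\int_I\mu)^{1/2}$, which bounds the number with equality in the second. ∎

**Proof of Theorem 3.1:** Existence and uniqueness follow from Lemma 3.2. The original time $t=\int_0^S ds/\beta$ is finite because $\beta$ is positive and continuous. Define $s_0$ by $\ell R^{p-1}s_0^2=1$, so that $(S/s_0)^2\le2\kappa$.

*The initial interval.* Consider $[0,\min\{s_0,S\}]$. If $\rho\ge2R$ somewhere on it, the arc ending at the last such time is admissible, because the curve has diameter at most $2R$. On the remainder, $\mu\le2^{p-1}/s_0^2$ and $\beta\mu\le2^{p-1}/s_0$. By (3.3), $C$ arcs suffice.

*The dyadic intervals.* Let $I=[s,\min\{2s,S\}]$, where $s=2^js_0<S$ and $j\ge0$. Put $q=\frac{3p+1}{2(p-1)}>1$. The feedback law gives $\beta\|g\|^2=\ell^{-2/(p-1)}\mu^q$, so (3.1) implies

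$$\int_I\mu^q\le2R^2\ell^{2/(p-1)}s^{-2}.$$

By Hölder's inequality,

$$\Big(|I|\int_I\mu\Big)^{1/2}\le\big(2R^2\ell^{2/(p-1)}\big)^{\frac1{2q}}s^{1-\frac3{2q}}\le2\,(s/s_0)^{4/(3p+1)}.$$

Also $\int_I\beta\mu=\int_I\sqrt\mu\le(|I|\int_I\mu)^{1/2}$. Hence $I$ needs at most $C(s/s_0)^{4/(3p+1)}$ arcs. Summing this geometric series proves the theorem. ∎

### 3.2 Open-loop systems

**Theorem 3.4.** *Nesterov's flow satisfies $N_\epsilon\le C(1+\kappa^{1/(p+1)})$. Gradient flow satisfies $N_\epsilon\le C(1+\kappa^{2/(3p)})$.*

*Proof.* For Nesterov's flow, take $\beta=0$ and treat the initial interval as above. Divide a dyadic interval $I$ into $n$ equal parts, where

$$n=\Big\lceil\big(2\cdot4^{p-1}(s/s_0)^2\big)^{1/(p+1)}\Big\rceil.$$

On $I$ we have $\|x'\|\le4R/s$, so each part $J$ has arc length at most $4R/n$. Let $r=\max_J\rho$. If $r\ge4R/n$, then $J$ is admissible. Otherwise (3.2) gives

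$$\operatorname{dev}(J)\le2(s/n)^2\ell(4R/n)^{p-1}r\le r.$$

Summing over the dyadic intervals proves the first bound.

Along gradient flow, $\|g\|$ and $\|x-x^\star\|$ are nonincreasing. Differentiation shows that the same is true of

$$t(\Phi(x)-\Phi^\star)+\tfrac12\|x-x^\star\|^2+\tfrac12t^2\|g\|^2.$$

This gives the classical estimate $\|g(t)\|\le R/t$ [6]. Since $\|g\|\ge\epsilon/R$ before $T_\epsilon$, this time is finite.

Let $J=[t_-,t_+]$ and $g_\pm=g(t_\pm)$. Convexity gives

$$\int_J\|g\|^2=\Phi(x(t_-))-\Phi(x(t_+))\le\Big\langle g_-,\int_Jg\Big\rangle.$$

Expanding the square, we obtain

$$\int_J\|g-g_-\|^2\le|J|\,\|g_-\|^2-\int_J\|g\|^2\le|J|\big(\|g_-\|^2-\|g_+\|^2\big).$$

Compare $x(t)$ with the ray $x(t_-)-(t-t_-)g_-$, as in Lemma 3.3. Cauchy–Schwarz yields

$$\operatorname{dev}(J)\le2|J|\big(\|g_-\|^2-\|g_+\|^2\big)^{1/2}. \tag{3.4}$$

The phase in which $G\le\|g\|\le2G$ lasts at most $R/G$. Divide it into at most $2n$ arcs, each of duration at most $R/(Gn)$, on each of which $\|g\|^2$ drops by at most $3G^2/n$. By (3.4), their deviations are at most $4Rn^{-3/2}$. They are admissible for

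$$n=\big\lceil\big(4R(\ell/G)^{1/p}\big)^{2/3}\big\rceil.$$

The initial phase with $\rho\ge2R$ is one admissible arc. Summing over $G=2^j\epsilon/R<\ell(2R)^p$, $j\ge0$, proves the second bound. ∎

The power $n^{-3/2}$ in this proof is related to the fractional time regularity of evolution inequalities studied by Savaré [22].

The next result is a continuous-time counterpart of the schedule in [14].

**Proposition 3.5.** *Suppose that $\bar R\ge R$ is known. Define $s_0$ by $\ell\bar R^{p-1}s_0^2=1$, and put $n(s)=(s/s_0)^{4/(3p+1)}$. The system (2.2) with $\beta(s)=s/n(s)$ satisfies*

$$N_\epsilon\le C\big(1+(\ell\bar R^{p+1}/\epsilon)^{2/(3p+1)}\big).$$

*Proof.* The function $\beta$ is increasing, with $\beta(0)=0$ and $\beta(s_0)=s_0$. The initial interval is handled as before, with $\bar R$ in place of $R$.

On a dyadic interval $I$, write $n=n(s)$. Then (3.1) gives $\int_I\|g\|^2\le2\bar R^2n/s^3$. Since $\mu=\ell^{1/p}\|g\|^{(p-1)/p}$, Hölder's inequality gives

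$$s\int_I\mu\le2(s/s_0)^{2/p}n^{(p-1)/(2p)}=2n^2.$$

As $\beta\le2s/n$ on $I$, we also have $\int_I\beta\mu\le4n$. Apply (3.3) and sum. ∎

### 3.3 Discussion

**The algebraic equation.** The bound (3.3) suggests a geometric reading of (1.2). Inertia bends the curve at a cost of roughly $\sqrt\mu$ chords per unit of $s$, and damping costs roughly $\beta\mu$. Stronger damping improves the gradient estimate (3.1). The algebraic equation is the identity $\beta\mu=\sqrt\mu$: it selects the strongest damping whose cost does not exceed that of inertia.

**A stricter tolerance.** One could require $\operatorname{dev}(J)\le\rho$ at the right endpoint of $J$, as the implicit scheme does. Our lower bounds then hold automatically, and Theorem 3.1 holds with an extra factor $O(\log(2+\kappa))$.

To see this, subdivide each arc from Lemma 3.3 backward, cutting whenever $\rho$ first reaches twice its value at the previous cut. Each resulting piece meets the stricter requirement. We have $\rho\ge R\kappa^{-1/p}$ throughout, and no further cut is needed once $\rho\ge2R$.

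## 4 Lower Bounds and the Role of Feedback

### 4.1 Causal methods

**Theorem 4.1.** *Every deterministic causal method satisfies*

$$\mathcal N(\kappa)\ge c\,\frac{\kappa^{2/(3p+1)}}{\log\kappa}\qquad\text{for all }\kappa\ge C.$$

The hard function must have a globally small gradient. Otherwise a method could enlarge its tolerance by visiting a steep region. We use the following dimension-free smoothing.

**Lemma 4.2.** *Let $\xi\in\mathbb R^n$ have independent coordinates with density $\pi(u)\propto(1-u^2)_+^{2p+2}$. If $f$ is $1$-Lipschitz, then $F(u)=\mathbb E f(u+\delta\xi)$ is $C^{p+1}$, and*

$$\|\nabla^{(k+1)}F\|_{\rm op}\le C\delta^{-k}\qquad(0\le k\le p).$$

*Proof.* By scaling, take $\delta=1$. Let $\Pi$ be the density of $\xi$, and put $\chi_m=\pi^{(m)}/\pi$. For $1\le m\le p$, the variable $\chi_m(\xi_1)$ has mean zero and finite variance. For a direction $h$,

$$\frac{\partial_h^k\Pi}{\Pi}(\xi)=\sum_{|\gamma|=k}\frac{k!}{\gamma!}\,h^\gamma\prod_j\chi_{\gamma_j}(\xi_j).$$

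Terms whose multi-indices have different supports are orthogonal, and at most $2^k$ multi-indices share a support. The second moment is therefore at most $C\sum_{|\gamma|=k}h^{2\gamma}\le C\|h\|^{2k}$.

It follows that $\|\partial_h^k\Pi\|_{L^1}\le C\|h\|^k$. Since $\partial_h^{k+1}F=(\partial_hf)*\partial_h^k\Pi$, polarization completes the proof. ∎

**Proof of Theorem 4.1:** Fix $n\ge2$, and put $d=n^2$ and $\delta=n^{-3/2}/100$.

*The functions.* For orthonormal vectors $e_1,\dots,e_n$, to be chosen below, define

$$F_i(x)=\mathbb E\max_{j\le i}\big\{\langle e_j,x\rangle+\delta\xi_j-10j\delta\big\},\qquad W(x)=2\sqrt{1+\|x\|^2}-4.$$

Let $h$ be the convolution of $u_+$ with a smooth even density supported in $[-1,1]$, and set

$$\Phi_i=G\Big[W+\delta\,h\Big(\frac{F_i-W}\delta\Big)\Big],\qquad G=c_0\ell\delta^p.$$

The bracket is convex and nondecreasing in $(F_i,W)$. It lies between $\max\{F_i,W\}$ and that value plus $\delta$. Thus $\Phi_i$ is convex and coercive, and $\|\nabla\Phi_i\|\le2G$.

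The derivatives of $W$ of positive order are bounded independently of $d$. Lemma 4.2 and the chain rule give $\|\nabla^{(p+1)}\Phi_i\|_{\rm op}\le CG\delta^{-p}$. For a small $c_0=c_0(p)$, we therefore have $\Phi_i\in\mathcal F^p_\ell$ and

$$\rho\le r:=\delta/3\quad\text{everywhere}.$$

Evaluation at $-n^{-1/2}\sum_je_j$ gives $\Phi_n^\star\le-G/\sqrt n$. Set $\epsilon=G/(2\sqrt n)$. Every $\epsilon$-minimizer of $\Phi_n$ has $W<0$ and $F_n\le-50n\delta$. It therefore has norm less than $2$ and belongs to each of the sets

$$K_i=\{x:\ \langle e_i,x\rangle\le-6\delta,\ \|x\|\le5\}.$$

In particular, $\ell R^{p+1}/\epsilon\le Cn^{(3p+1)/2}$.

We have $\Phi_n=\Phi_i$ near $x$ in either of the following cases:

- (a) $\|x\|\ge5$. Both functions then equal $GW$ locally, since $F_i(x),F_n(x)\le\|x\|$.
- (b) $\langle e_i,x\rangle\ge-6\delta$ and $|\langle e_j,x\rangle|\le\delta/2$ for all $j>i$. The $i$-th piece then exceeds every later piece by at least $\delta$, for all $\xi$.

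*The directions.* Choose $e_1$ arbitrarily. Given $e_1,\dots,e_i$, let $x_i$ be the curve of the method on $\Phi_i$. For each $t$, consider the $n$-dimensional subspaces whose closed $r$-neighborhood contains $x_i([0,t])$. They form a compact subset of the Grassmannian that decreases with $t$. Choose $V_i$ in the intersection of all the nonempty ones. Then choose $e_{i+1}$ orthogonal to $e_1,\dots,e_i$ and to $V_1,\dots,V_i$. This imposes at most $n^2-1$ linear conditions.

*The order of discovery.* Let $x=x_n$. We may assume $N_\epsilon\le n$. Then $x([0,T_\epsil])$ lies within $r$ of a subspace of dimension $n$, because its chords have at most $n$ nonzero vertices. Let $t_i\in(0,T_\epsilon]$ be the first time that $x$ enters $K_i$. We claim that

$$|\langle e_j,x(t)\rangle|\le r\qquad(j>i,\ t\le t_i). \tag{4.1}$$

Let $t'$ be the first time in $[0,t_i]$ at which one of these quantities equals $\delta/2$, or put $t'=t_i$ if there is none. By continuity, every point of $x([0,t'])$ satisfies (a) or (b). Causality gives $x=x_i$ on $[0,t']$.

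This part of $x_i$ lies within $r$ of some $n$-dimensional subspace, and hence within $r$ of $V_i$. Since $e_j\perp V_i$, the bound in (4.1) holds up to $t'$. As $r<\delta/2$, we must have $t'=t_i$. This proves (4.1), which also implies $t_1<\dots<t_n$.

*Discoveries on one arc.* Suppose that an admissible arc contains $t_i,\dots,t_{i+m}$, where $m\ge1$. Choose $Q_k$ on its chord within $r$ of $x(t_k)$, and let $D_k=\operatorname{diam}\{Q_i,\dots,Q_k\}$.

The linear function $\langle e_k,\cdot\rangle$ takes values in $[-2r,2r]$ on the convex hull of $Q_i,\dots,Q_{k-1}$. At $Q_k$ it is at most $-6\delta+r=-2r-5\delta$. Thus $D_{i+1}\ge5\delta$.

For $k\ge i+2$, the slope of this function along the chord has magnitude at most $4r/D_{k-1}$. Consequently,

$$D_k\ge\frac{5\delta}{4r}D_{k-1}\ge2D_{k-1}.$$

Since $D_{i+m}\le10+2r$, we obtain $m+1\le C\log n$. Hence $N_\epsilon\ge cn/\log n$. Taking $n=\lfloor c\kappa^{2/(3p+1)}\rfloor$ completes the proof. ∎

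### 4.2 Open-loop systems

**Theorem 4.3.** *For every open-loop system in the sense of Definition 2.3, there is a constant $c>0$, depending on the system, such that for all sufficiently large $\kappa$:*

1. *if $\beta\not\equiv0$, then $\mathcal N(\kappa)\ge c\kappa^{2/(3p)}$;*
2. *if $\beta\equiv0$, then $\mathcal N(\kappa)\ge c\kappa^{1/(p+1)}\ge c\kappa^{2/(3p)}$.*

In the first case, the curve slides through many turns while its gradient, and hence its tolerance, stays small. In the second, one collision produces a lasting oscillation.

In this subsection constants may depend on the system. We begin with three elementary facts.

**Scaling.** Replace $\Phi$ by $\sigma^2\Phi(\cdot/\sigma)$ and $x$ by $\sigma x$. This preserves (1.1) and the linear start. A smoothness constant $L$ becomes $L\sigma^{1-p}$, the quantities $R$ and $\rho$ are multiplied by $\sigma$, and $\epsilon$ is multiplied by $\sigma^2$. Both $N_\epsilon$ and $\kappa$ are unchanged. We may therefore construct instances with a large smoothness constant $L$, using $\rho=(\|g\|/L)^{1/p}$, and then rescale them into $\mathcal F^p_\ell$.

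**Walls.** Let $\psi(u)=u_+^{p+1}/(p+1)!$. If $\|A\|\le2$, the convex function $M\sum_i\psi((Ax+a)_i)$ has an $L$-Lipschitz $p$-th derivative with $L=2^{p+1}M$. Indeed, $\psi^{(p)}$ is $1$-Lipschitz, and $\sum_i\prod_{j=0}^p|(Ah_j)_i|\le\prod_{j=0}^p\|Ah_j\|$. We use this value of $L$ below.

**Triangles.** The least width of a planar triangle is its smallest altitude, which equals twice its area divided by its longest side. If three points of an arc project orthogonally onto a triangle of width greater than $2r$, the arc has deviation greater than $r$.

**Proof of Theorem 4.3, part 1:** Choose $t_0>0$ with $\beta(t_0)>0$, and put $k=b-\alpha\beta-\dot\beta$. On a sufficiently short window $[t_0,t_0+\delta]$, there are $\beta_0,U>0$ such that

$$\beta_0\le\beta\le2\beta_0,\qquad U/2\le\dot X\le U.$$

By Gronwall's inequality, we can shorten the window so that every solution of $\dot w=-\alpha w+kf$ with $w(t_0)=0$ satisfies

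$$|w(t)|\le\tfrac14\beta_0\max_{[t_0,t]}|f|. \tag{4.2}$$

For a large even integer $n$, put

$$\phi=\frac1{5\sqrt n},\qquad \Delta=\frac{U\delta}{4n},\qquad y_i=X(t_0)+i\Delta,\qquad Y=y_0+2U\delta+1.$$

On $\mathbb R\times\mathbb R^n$, define

$$\Phi(y,z)=-y+M\psi(y-Y)+M\sum_{i=1}^n\psi(u_i),\qquad u_i=\phi(y-y_i)-z_i.$$

For $M\ge p!$, we have $\Phi^\star\le-Y$ and $R\le2(Y+1)$. Up to time $t_0$, the trajectory is $(X(t),0)$.

*The forces stay small.* Write $f_i=M\psi'(u_i)\ge0$. While $y<Y$, equation (1.1) gives

$$y+\phi\sum_iz_i=X,\qquad \dot z_i=\beta f_i+w_i,\qquad \dot w_i=-\alpha w_i+kf_i,\qquad w_i(t_0)=0. \tag{4.3}$$

The first identity holds because the derivative of $\Phi$ in the direction $(1,\phi,\dots,\phi)$ equals $-1$.

Take a compact initial part of the window on which the solution exists and $y<Y$. Let $F$ be the maximum of all the $f_i$ there. If $F>0$, then at an index and time attaining it we have $\dot u_i\ge0$. By (4.2) and (4.3),

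$$\tfrac34\beta_0F\le\dot z_i\le\phi\dot y\le\phi U+\tfrac14n\phi^2\beta_0F.$$

Since $n\phi^2=1/25$, it follows that $\beta_0F\le2\phi U$. Consequently,

$$|\dot z_i|\le\tfrac92\phi U,\qquad U/4\le\dot y\le2U,\qquad \|g\|\le G:=1+U/\beta_0.$$

These estimates keep the state bounded and $y\le Y-1$, so they hold throughout the window. In particular, $y$ reaches each $y_i$ at a time $t_i$ in the window.

*Each wall creates a turn.* We have $u_i\le(p!G/M)^{1/p}$, and $\phi\Delta$ is a constant multiple of $n^{-3/2}$. Take $M=C_0n^{3p/2}$, with $C_0$ large enough that

$$u_i\le\phi\Delta/2,\qquad 2\rho<\phi\Delta/5$$

up to the end of the window.

By uniqueness in (4.3), $z_i=0$ until $t_i$. At $t_{i+1}$ we have $z_i=\phi\Delta-u_i\ge\phi\Delta/2$. Project the points at times $t_{i-1},t_i,t_{i+1}$ onto the $(y,z_i)$-plane. Up to translation, they are

$$(0,0),\qquad(\Delta,0),\qquad(2\Delta,\zeta),\qquad\text{with }\zeta\ge\phi\Delta/2.$$

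The width of this triangle is $\Delta\zeta/\sqrt{4\Delta^2+\zeta^2}\ge\phi\Delta/5$. Hence an admissible arc in $[0,t_n]$ contains at most two of the times $t_i$.

*The accuracy.* Define $\epsilon$ by $\Phi^\star+\epsilon=-y_{n/2}$, so that $\epsilon\ge1$. Since $M\psi(u_i)=f_iu_i/(p+1)$, the preceding estimates give $0\le\Phi(x)+y\le G\Delta$. For $n\ge2G$, it follows that $t_{n/2}\le T_\epsilon\le t_n$. Therefore $N_\epsilon\ge n/4$, while $LR^{p+1}/\epsilon\le Cn^{3p/2}$. ∎

**Proof of Theorem 4.3, part 2:** Introduce a new time $\tau$ by

$$\tau(1)=0,\qquad \dot\tau=\sqrt{b(1)}\,\exp\Big(-\int_1^t\alpha\Big).$$

Equation (1.1) becomes $x''=-m(\tau)\nabla\Phi(x)$, where $m$ is positive, $C^1$, and $m(0)=1$. Regard $X$ as a function of $\tau$, and put $y_0=X(0)$ and $U=X'(0)>0$. Choose $0<\delta\le U/10$ in the range of $\tau$ such that $\int_0^\delta|m'|/m\le1/10$.

For small $\eta,\nu>0$, let $M=\eta^{-(p+1)}$ and $\omega=\nu/\eta$. On $\mathbb R^3$, define

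$$\Phi(q,y,z)=-Kq+M\psi(q-Y)+\Psi(y,z),$$

$$\Psi(y,z)=-(y-y_0)+\tfrac12\omega^2z^2+M\psi(u),\qquad u=y-y_0-z/4,$$

where $Y=KX(\delta)+1$ and $K\ge1$ will be fixed below. The coordinate $q$ decouples and equals $KX$ up to time $\delta$. Before $\tau=0$, we have $(y,z)=(X,0)$.

*The collision.* Use the fast time $\tau/\eta$ and the variables $(\hat y,\hat z,\hat u)=(y-y_0,z,u)/\eta$. They satisfy

$$\hat y''=m\big(\eta-\psi'(\hat u)\big),\qquad \hat z''=m\big(\psi'(\hat u)/4-\nu^2\hat z\big),$$

with initial position $(0,0)$ and velocity $(U,0)$.

At $\eta=\nu=0$, we have $m\equiv1$ and $\hat u''=-\frac{17}{16}\psi'(\hat u)$. By conservation of energy, $\hat u$ returns to zero in finite time with velocity $-U$. After that time,

$$\hat u<0,\qquad \hat y'=-15U/17,\qquad \hat z'=8U/17.$$

Fix a fast time $\xi_0$ after this return. In the unscaled variables, put $A=(z'^2/m+\omega^2z^2)^{1/2}$. By continuous dependence, for all sufficiently small $\eta$ and $\nu$, at $\tau=\eta\xi_0$ we have

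$$u<0,\qquad -U\le y'\le-0.8U,\qquad 0.45U\le A\le0.5U.$$

*The oscillation.* As long as $u<0$, we have $y''=m\le2$ and $z''=-m\omega^2z$. Hence $|(\log A)'|\le|m'|/(2m)$. Up to time $\delta$, this gives

$$-U\le y'\le-U/2,\qquad 0.4U\le A\le0.55U,\qquad |z'|\le0.6U.$$

Thus $u'=y'-z'/4<0$, and the wall stays inactive on $[\eta\xi_0,\delta]$. Combining the two phases, we obtain a constant $C_1$, independent of $K$ and of small $\eta,\nu$, such that

$$|\Psi|\le C_1,\qquad \|\nabla\Psi\|\le C_1/\eta\qquad\text{on }[0,\delta].$$

By Sturm comparison, consecutive zeros of $z$ in $[\eta\xi_0,\delta]$ are between $2/\omega$ and $4/\omega$ apart. Between them, $y$ moves monotonically by at least $U/\omega$, and $|z|$ reaches at least $0.4U/\omega$. The two zeros and the extremum therefore form a triangle in the $(y,z)$-plane of width at least

$$\frac{0.4}{\sqrt{1+0.4^2}}\,\frac U\omega>\frac{U\eta}{3\nu}.$$

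*The parameters.* Choose $K$ so that $K^2(X(\delta)-X(\delta/2))>2C_1$. For small $\eta$, we have $\|g\|\le2C_1/\eta$, and hence $\rho\le(2C_1)^{1/p}\eta$, up to time $\delta$. Fix $\nu$ small enough that $U/(3\nu)>2(2C_1)^{1/p}$. Then no admissible arc ending by time $\delta$ contains one of these half-oscillations.

Define $\epsilon$ by $\Phi^\star+\epsilon=-K^2X(\delta)+C_1$. Since $\Phi^\star\le-KY$, we have $\epsilon\ge1$. Along the trajectory, $\Phi=-K^2X+\Psi$, with $\Psi\ge0$ before $\tau=0$. The choice of $K$ shows that accuracy $\epsilon$ is first reached at some $\tau\in(\delta/2,\delta]$.

As $\eta\to0$, at least $c\omega$ half-oscillations precede this time. Therefore

$$N_\epsilon\ge c\omega\ge c'M^{1/(p+1)}.$$

The minimizer has $q=Y+(p!K/M)^{1/p}$, $z=1/(4\omega^2)$ and $u=(p!/M)^{1/p}$. Thus $R$ stays bounded, and $LR^{p+1}/\epsilon\le CM$. ∎

### 4.3 Discussion

**What feedback provides.** After rescaling to a fixed $\ell$, the instances in Theorem 4.3 have $R\to\infty$ and $\epsilon$ of order $R^2$. Proposition 3.5 shows that a general open-loop lower bound must let $R$ vary. Feedback supplies the right damping simultaneously for every $R$, which no system in Definition 2.3 can do.

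**Time scaling.** For gradient flow and Nesterov's flow, multiplying $\Phi$ by a positive constant changes only the clock. Their hard instances can therefore be rescaled to any fixed pair $(\ell,R)$. The lower bounds then hold along a sequence $\epsilon\to0$, and knowing $R$ does not help. In particular, closed-loop time scaling of gradient flow, as studied in [5], leaves its chord complexity unchanged. The feedback in (2.1) improves the complexity because it also changes the Hessian-driven damping.

## 5 Conclusions

Chord complexity gives a parametrization-free meaning to high-order acceleration. In this sense the closed-loop system is optimal among deterministic causal methods up to a logarithm, open-loop systems independent of $R$ have best exponent $3p/2$, and Nesterov's flow has exponent $p+1$.

Three questions remain open here. We do not know whether the logarithm in Theorem 4.1 can be removed. We give no general procedure that turns a flow of small chord complexity into an algorithm with few oracle calls. Finally, our results do not decide whether discrete tensor steps with predetermined momentum, tuned to $R$, can attain the optimal rate.
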